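\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\hs}{h^{\star}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Robustness of the Agreement Metric and the Optimal Rate of Learning under an Unknown Noise Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen et al.\ proved that accuracy is robust to diagonally-dominant class-conditional label noise. With $M$ candidate classifiers and $N$ noisy samples, maximizing accuracy gives clean error of order $\ln M/(\gamma^2N)$, where $\gamma$ is the margin of diagonal dominance. Under the same assumptions, and still without knowing the noise matrix, we obtain the rate
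\[
\frac{\ln M}{\gamma\Delta N}+\frac{\min\{K,\ln M\}}{\gamma^2N},
\]
where $K$ is the number of classes and $\Delta\ge\sqrt2\gamma$ is the least distance between two rows of the matrix. The method trains with a different robust metric, agreement, and names the classes on a noisy validation set. For $K\ge3$ and $\Delta\le1/\sqrt2$, this rate is minimax optimal up to universal constants, and accuracy misses it by a factor as large as order $1/\gamma$. For every compact family of noise matrices, we also replace diagonal dominance by a necessary and sufficient condition and determine the exact optimal constant in the Occam bound.
\end{abstract}

\section{Introduction}
Labels collected at scale are often wrong, and the mechanism that corrupts them is seldom known. \citet{chen} showed that a learner need not know it. Suppose that the noise is class-conditional, that each diagonal entry of the noise matrix $T$ exceeds the other entries of its row by at least $\gamma>0$, and that some classifier $\hs$ is perfect on clean data. Their main theorem says that $\hs$ maximizes the noisy accuracy $A_{\tilde D}$, and its proof gives, for the clean accuracy $A_D$,
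\begin{equation}\label{eq:chen}
1-A_D(h)\le\frac1\gamma\big(A_{\tilde D}(\hs)-A_{\tilde D}(h)\big).
\end{equation}
On finite samples the margin is paid twice. Maximizing accuracy over $M$ classifiers on $N$ samples leaves a gap of order $\ln M/(\gamma N)$, and Eq.~\eqref{eq:chen} turns that gap into a clean error of order $\ln M/(\gamma^2N)$.

In this paper, we show that \textit{one of the two factors $1/\gamma$ can be avoided, and the other cannot}. Theorem~\ref{thm:robust} proves a counterpart of Eq.~\eqref{eq:chen} for agreement, the probability that two samples with the same prediction carry the same noisy label. Its constant is of order $1/(\gamma\Delta)$, where $\Delta$ is the least distance between rows of $T$. The advantage over accuracy is that \textit{training closes the agreement gap at a rate that does not depend on the noise at all}. A noisy validation set then names the predicted classes, at a cost independent of $M$ (Theorem~\ref{thm:upper}).

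Theorem~\ref{thm:minimax} gives matching lower bounds. For many candidate classifiers, the rates compare as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Learner & Knows $T$ & Clean error\\
\midrule
Maximum accuracy & no & $\Theta(\ln M/(\gamma^2N))$\\
Agreement, then validation (minimax optimal) & no & $\Theta(\ln M/(\gamma\Delta N))$\\
Maximum likelihood & yes & $O(\ln M/(\Delta^2N))$\\
\bottomrule
\end{tabular}
\end{center}
The optimal rate is the geometric mean of the two classical ones. For the pair noise used in the CIFAR-100 experiments of \citet{chen}, with flip rate $\varepsilon$, it lowers the coefficient of $\ln M/N$ from order $(1-2\varepsilon)^{-2}$ to order $(1-2\varepsilon)^{-1}$.

Finally, we drop diagonal dominance. Suppose that $T$ is only known to lie in some compact family. Theorem~\ref{thm:exact} says exactly when learning is possible, and shows that \textit{the robustness constant of mutual information is the best leading constant that any learner can have in an Occam bound}.

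\section{Backgrounds}
Let $\cX$ be the feature space and $\cY=\{1,\dots,K\}$, $K\ge2$. We write $\cP$ for the set of probability row vectors on $\cY$, $e_i$ for its vertices, and $\|\cdot\|$ for the Euclidean norm. A noise matrix $T$ has rows $T_1,\dots,T_K\in\cP$. The learner sees i.i.d.\ copies of $(X,\tY)$ and is judged against the clean label $Y$.

\begin{assumption}\label{as:ccn}
There is a classifier $\hs$ with $Y=\hs(X)$ almost surely, and $\Pr[\tY=j\mid X,Y=i]=T_{i,j}$.
\end{assumption}

This assumption holds throughout. Put $A_D(h)=\Pr[h(X)=Y]$, $A_{\tilde D}(h)=\Pr[h(X)=\tY]$ and $\err(h)=1-A_D(h)$. The margin and the row separation of $T$ are
\[
\gamma(T)=\min_{i\ne j}(T_{i,i}-T_{i,j}),\qquad \Delta(T)=\min_{i\ne j}\|T_i-T_j\|.
\]
Since $\langle T_i-T_j,e_i-e_j\rangle\ge2\gamma(T)$, we have $\Delta(T)\ge\sqrt2\gamma(T)$. Let $\cT(\gamma,\Delta)$ be the family of matrices with $\gamma(T)\ge\gamma$ and $\Delta(T)\ge\Delta$.

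A classifier $h$ cuts $\cX$ into \textit{cells} $\{h=k\}$. Let $\pi_k$ be the mass of cell $k$, and let $p^k$ and $q^k$ be the laws of $Y$ and $\tY$ in it. Cells of mass zero are ignored. Assumption~\ref{as:ccn} gives $q^k=p^kT$. A \textit{relabeling} of $h$ is a classifier $\sigma\circ h$, where $\sigma:\cY\to\cY$ need not be a bijection.

Logarithms are natural unless marked, and $\Ent$ is Shannon entropy. A vector $v$ whose entries sum to zero has $\|v\|^2\le\|v\|_1^2/2$. Pinsker's inequality therefore gives
\begin{equation}\label{eq:pinsker}
\KL(q\,\|\,q')\ge\|q-q'\|^2.
\end{equation}

\section{Related works}
For accuracy maximization, the rate $\ln M/(\gamma^2N)$ goes back to \citet{angluin}, and \citet{massart} developed the minimax theory under a margin condition. \citet{zhu} extend the robustness of accuracy to instance-dependent noise, and prove that ignoring the noise is nearly minimax optimal in their model. \citet{toner} study noisy accuracy as a stopping criterion. \citet{li} give multiclass margin bounds in which a class of Natarajan dimension $d$ contributes $d/(\gamma N)$ to the excess risk on the observed labels, up to logarithms. Through Eq.~\eqref{eq:chen} this again becomes $d/(\gamma^2N)$. We do not contradict the lower bounds in this line of work, since their models do not fix the row separation.

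For general noise, \citet{wu} characterize online learning, up to a logarithmic factor, by the Hellinger gap between the sets of noisy label laws allowed for different classes. Their adversary may pick a new law for every sample. On $\cT(\gamma,\Delta)$ with $\Delta\le1/\sqrt2$, their squared gap is $O(\gamma^2)$. Our gain comes from the fact that one matrix generates all the samples. Methods for a known matrix are studied by \citet{natarajan13} and \citet{rooyen}, and estimators of the matrix by \citet{patrini} and \citet{dejuan}. \citet{reeve} give nonparametric binary rates with unknown noise rates. To our knowledge, neither the upper nor the lower bound of order $1/(\gamma\Delta)$ has appeared before, nor has the exact constant for an unknown matrix.

Several of our tools are borrowed. Agreement is one minus the Gini impurity \citep{goodman,breiman}, and maximizing it is a least-squares problem, which we analyze by the usual offset argument; see \citet{liang}. Information measures were used as robust objectives by \citet{xu} and \citet{wei}. Our lower bounds use Assouad's method and the soft covering argument of \citet{wyner} and \citet{han}. Charging prediction errors to information gain is an idea of \citet{haussler}, and our exact constant resembles the information ratio of \citet{russo}.

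\section{Main results}
All proofs are in Appendix~\ref{sec:proofs}.

\subsection{The agreement metric is robust}
\begin{definition}[Agreement]
The agreement of a classifier $h$ is $G(h)=\sum_k\pi_k\|q^k\|^2$.
\end{definition}
Draw a sample, and then an independent one from the same cell. Their noisy labels coincide with probability $G(h)$. Like accuracy, $G$ is defined by the noisy distribution alone.

\begin{assumption}\label{as:dd}
$T$ is diagonally dominant, that is, $\gamma(T)>0$.
\end{assumption}

\begin{theorem}\label{thm:robust}
Under Assumptions~\ref{as:ccn} and~\ref{as:dd}:

(i) $\hs$ maximizes agreement, and $G(\hs)=\sum_i\Pr[Y=i]\,\|T_i\|^2$.

(ii) For every classifier $h$, any relabeling $h^{\uparrow}$ of $h$ with the highest noisy accuracy satisfies
\begin{equation}\label{eq:robust}
1-A_D(h^{\uparrow})\le\frac{2\sqrt2}{\gamma(T)\Delta(T)}\big(G(\hs)-G(h)\big).
\end{equation}

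(iii) The constant is optimal within a factor $4$. If $0<\sqrt2\gamma\le\Delta\le1/\sqrt2$, then no rule that relabels $h$ from the law of $(h(X),\tY)$, even at random, has a constant below $1/(\sqrt2\gamma\Delta)$ throughout $\cT(\gamma,\Delta)$.
\end{theorem}

A small example explains the product $\gamma\Delta$. Take the rows $T_1=(0.51,0.49)$ and $T_2=(0.01,0.99)$. A cell with $98\%$ of class 1 and $2\%$ of class 2 has noisy label law $(0.5,0.5)$. So does its mirror image, in which the two classes exchange roles in both the cell and the matrix. No rule names both cells correctly. In general, a contaminating fraction of order $\gamma/\Delta$ can hide the name of a cell. Each unit of contamination costs about $\Delta^2$ in agreement, so hiding the name costs about $\gamma\Delta$.

Eq.~\eqref{eq:chen} and Eq.~\eqref{eq:robust} bound the error by different gaps, so their constants alone do not rank them. What matters is how quickly samples close each gap.

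\subsection{Training and validation with noisy labels}
Let $\cH$ contain $M$ classifiers. Take $m$ noisy training samples and $n$ independent noisy validation samples. The following procedure uses no knowledge of $T$, $\gamma$ or $\Delta$. Ties are broken arbitrarily.
\begin{itemize}
\item[1)] \textit{Training.} Let $m_{k,j}(h)$ count the training samples with prediction $k$ and noisy label $j$. Choose $\hat g\in\cH$ to maximize
\[
G_{\tilde S}(h)=\frac1m\sum_k\frac{\sum_jm_{k,j}(h)^2}{\sum_jm_{k,j}(h)},\qquad\text{where }0/0=0.
\]
\item[2)] \textit{Validation.} Let $\hat\sigma(k)$ be the most frequent noisy label among the validation samples in cell $k$ of $\hat g$. Output $\hat h=\hat\sigma\circ\hat g$.
\end{itemize}

\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1)$, and let $L_0=\min_{h\in\cH}(G(\hs)-G(h))$, which is zero if $\hs\in\cH$.

(i) For every noise matrix, with probability at least $1-\delta/2$,
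\[
G(\hs)-G(\hat g)\le12L_0+\frac{30K+56\ln(12M/\delta)}{m}.
\]

(ii) Under Assumption~\ref{as:dd}, with $\gamma=\gamma(T)$ and $\Delta=\Delta(T)$, with probability at least $1-\delta$,
\[
1-A_D(\hat h)\le\frac{68L_0}{\gamma\Delta}+\frac{320\,(K+\ln(12M/\delta))}{\gamma\Delta\,m}+\frac{112\,(K+\ln(4/\delta))}{\gamma^2\,n}.
\]
\end{theorem}

The size of the hypothesis space is no longer multiplied by $1/\gamma^2$. The term $L_0$ lets us pass to infinite spaces, under the usual measurability conditions.

\begin{corollary}\label{cor:nat}
Let $\cH\ni\hs$ have Natarajan dimension $d\ge1$, and let Assumption~\ref{as:dd} hold. Draw $m$ further feature vectors, keep one classifier of $\cH$ for each labeling that $\cH$ gives them, and run the procedure on the classifiers kept. With probability at least $1-\delta$,
\[
1-A_D(\hat h)=O\left(\frac{d\ln(mK)+K+\ln(1/\delta)}{\gamma\Delta\,m}+\frac{K+\ln(1/\delta)}{\gamma^2\,n}\right).
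\]
\end{corollary}

\subsection{The rate is optimal, and accuracy misses it}
Define the minimax error
\[
R_N(M,K,\gamma,\Delta)=\sup_{\cX,\ |\cH|\le M}\ \inf_{\hat h}\ \sup_{P_X,\ \hs\in\cH,\ T\in\cT(\gamma,\Delta)}\E\,\err(\hat h).
\]
The infimum is over all learners that use $N$ noisy samples. They may be randomized and may output classifiers outside $\cH$.

\begin{theorem}\label{thm:minimax}
Let $K\ge3$, $M\ge2$, $N\ge1$ and $0<\sqrt2\gamma\le\Delta\le1/\sqrt2$.

(i) Up to universal constant factors,
\begin{equation}\label{eq:minimax}
R_N(M,K,\gamma,\Delta)\asymp\min\left\{1,\ \frac{\ln M}{\gamma\Delta N}+\frac{\min\{K,\ln M\}}{\gamma^2N}\right\}.
\end{equation}
A learner that knows neither $\gamma$ nor $\Delta$ attains this rate.

(ii) Let $T$ be any matrix whose first row is $(\frac{1+\gamma}2,\frac{1-\gamma}2,0,\dots,0)$. There are $P_X$ and $\cH\ni\hs$, with $|\cH|\le M$, such that the maximizer of training accuracy, with uniform tie-breaking, has expected clean error at least
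\[
\min\left\{\frac18,\ \frac{\lfloor\log_2M\rfloor}{32\gamma^2N}\right\}.
\]
This remains true after the best relabeling of its output.
\end{theorem}

Consider pair noise, which moves each of $K\ge3$ classes to the next, cyclically, with probability $\varepsilon\in[1/4,1/2)$. Here $\gamma=1-2\varepsilon$ and $\Delta(T)^2\ge(1-\varepsilon)^2+\varepsilon^2\ge1/2$. To reach a small expected error $x$, accuracy can require order $\ln M/(\gamma^2x)$ samples. Our procedure needs only $O((\ln M/\gamma+K/\gamma^2)/x)$. The saving is a factor of order $1/\gamma$ once $\ln M\ge K/\gamma$. When $\Delta\asymp\gamma$, as for uniform noise, Eq.~\eqref{eq:minimax} returns the classical rate.

Theorem~\ref{thm:minimax} also shows that not knowing $T$ has a lasting cost. If $T$ is known, maximum likelihood has expected error at most $4(1+\ln M)/(\Delta^2N)$; we recall the proof in the appendix. Thus, already with three classes, an unknown matrix multiplies the worst-case coefficient of $\ln M/N$ by at least order $\Delta/\gamma$, although it has only six free parameters.

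\subsection{Beyond diagonal dominance}
Now let $\cT$ be any nonempty compact family of noise matrices, known to the learner. Call it \textit{separated} if $T_i\ne T'_j$ for all $T,T'\in\cT$ and $i\ne j$. Every family of diagonally-dominant matrices is separated. So is pair noise on $K\ge3$ classes with unknown flip rates in $[0,0.9]$, where accuracy is not robust. The convex hulls of the rows allowed for different classes may even intersect, a case in which the gap of \citet{wu} is zero.

We use the metric $I(h)=I(h(X);\tY)$, the mutual information between prediction and noisy label. For $p\in\cP$, put
\[
J(p,T)=\sum_ip_i\KL(T_i\,\|\,pT)=\Ent(pT)-\sum_ip_i\Ent(T_i).
\]

\begin{definition}[Robustness constant]
A decoder is a map $a:\cP\to\cP$. It turns $h$ into the randomized classifier $h^a$ that predicts a label drawn from $a(q^k)$ on cell $k$. Let $\rho(\cT)$ be the infimum of all $r\ge0$ for which some decoder satisfies
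\begin{equation}\label{eq:rho}
1-\langle a(pT),p\rangle\le r\,J(p,T)\qquad\text{for all }p\in\cP,\ T\in\cT.
\end{equation}
If there is no such $r$, then $\rho(\cT)=\infty$.
\end{definition}

\begin{theorem}\label{thm:exact}
Write $\rho=\rho(\cT)$.

(i) $\rho<\infty$ if and only if $\cT$ is separated. In that case there is a decoder $a$ such that, for every $T\in\cT$, every clean distribution and every $h$,
\[
1-A_D(h^a)\le\rho\,\big(I(\hs)-I(h)\big),
\]
and no smaller constant is possible. Otherwise, every learner has worst-case expected error at least $1/2$ on some space of two classifiers, at every sample size.

(ii) For every $r>\rho$ there is a constant $C=C(\cT,r)$ with the following property. For every finite $\cH$, every positive probability vector $w$ on $\cH$ and every $N$, some learner satisfies
\[
\E\,\err(\hat h)\le\frac{r\ln(1/w(\hs))+C}{N+1}\qquad\text{for all }P_X,\ \hs\in\cH,\ T\in\cT.
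\]

(iii) For every $0\le r<\rho$ there is $c>0$ with the following property. For all large $N$ there are a finite $\cH$, weights $w$ and a law $P_X$ such that every learner has
\[
\E\,\err(\hat h)\ge\frac{r\ln(1/w(\hs))}{N}+c\qquad\text{for some }\hs\in\cH,\ T\in\cT.
\]
\end{theorem}

With uniform weights, (ii) gives error at most $(\rho+o(1))\ln M/N$ as $M\to\infty$, uniformly in $N$. The exact converse (iii) concerns general weights. For $K\ge2$ and $0<\sqrt2\gamma\le\Delta\le1/\sqrt2$, the appendix also shows that
\begin{equation}\label{eq:rhobounds}
\frac1{2\sqrt2\,\gamma\Delta}\le\rho(\cT(\gamma,\Delta))\le\frac{2\sqrt2}{\gamma\Delta}.
\end{equation}

\section{Conclusion}
Accuracy is robust to diagonally-dominant noise, but it can use the samples inefficiently. Training by agreement and naming the classes on a noisy validation set replaces $1/\gamma^2$ by $1/(\gamma\Delta)$ in front of the complexity of the hypothesis space, and this is minimax optimal. For a general compact family of matrices, separation is the exact condition for learning, and $\rho(\cT)$ is the exact Occam constant. Like the theorem of \citet{chen}, our results assume deterministic clean labels. The lower bound in Eq.~\eqref{eq:minimax} uses a third class and is not claimed for $K=2$. All guarantees are statistical, and we make no claim about computational efficiency.

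\appendix
\section{Proofs}\label{sec:proofs}
Put $L(h)=G(\hs)-G(h)$ and
\[
V(p,T)=\sum_ip_i\|T_i-pT\|^2=\sum_ip_i\|T_i\|^2-\|pT\|^2.
\]
Since $q^k=p^kT$ and $\sum_k\pi_kp^k$ is the law of $Y$,
\begin{equation}\label{eq:gaps}
L(h)=\sum_k\pi_kV(p^k,T)=\E\|T_Y-q^{h(X)}\|^2,\qquad I(\hs)-I(h)=\sum_k\pi_kJ(p^k,T).
\end{equation}
A conditional mean minimizes squared error, so also
\begin{equation}\label{eq:Lerr}
L(h)\le\E\|T_Y-T_{h(X)}\|^2\le2\err(h).
\end{equation}

\subsection{Robustness}
The first lemma is the source of the factor $\gamma\Delta$. It rests on the fact that the distance from a mixture to the nearest row is at most linear in $V$.

\begin{lemma}\label{lem:cell}
Let $\gamma=\gamma(T)>0$, $\Delta=\Delta(T)$, $p\in\cP$, $q=pT$ and $V=V(p,T)$. Let $j$ index a largest coordinate of some $\hat q\in\cP$. Then
\[
1-p_j\le\frac{4\sqrt2\,V}{\gamma\Delta}+\frac{8\|\hat q-q\|^2}{\gamma^2}.
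\]
If $\hat q=q$, then $1-p_j\le2\sqrt2\,V/(\gamma\Delta)$.
\end{lemma}
\begin{proof}
Let $T_i$ be a row nearest to $q$. Then $\|T_i-q\|^2\le V$, and so
\[
\sum_lp_l\|T_l-T_i\|^2=V+\|T_i-q\|^2\le2V.
\]
Every $l\ne i$ has $\|T_l-T_i\|\ge\Delta$. Hence
\[
1-p_i\le\frac{2V}{\Delta^2},\qquad\|q-T_i\|\le\sum_lp_l\|T_l-T_i\|\le\frac{2V}{\Delta}.
\]
If $j=i$, both claims follow from the first bound and $\Delta\ge\sqrt2\gamma$. If $j\ne i$, then $\langle T_i-\hat q,e_i-e_j\rangle\ge\gamma$, so
\[
\frac\gamma{\sqrt2}\le\|T_i-\hat q\|\le\frac{2V}\Delta+\|\hat q-q\|.
\]
For $\hat q=q$, this says $2\sqrt2V/(\gamma\Delta)\ge1$. In general, one of the two summands is at least $\gamma/(2\sqrt2)$, and the corresponding term of the claimed bound is at least $1$.
\end{proof}

\paragraph{A mirror pair.}
Let $\nu(b)=(\frac{1+b}2,\frac{1-b}2,0,\dots,0)$. For $0<\sqrt2\gamma\le\Delta\le1/\sqrt2$, put $\beta=\sqrt2\Delta-\gamma\in[\gamma,1)$ and $\alpha=\gamma/(\gamma+\beta)$. Define
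\begin{equation}\label{eq:mirror}
\begin{aligned}
T^+_1&=\nu(\gamma),&T^+_2&=\nu(-\beta),&p^+&=(1-\alpha)e_1+\alpha e_2,\\
T^-_1&=\nu(\beta),&T^-_2&=\nu(-\gamma),&p^-&=\alpha e_1+(1-\alpha)e_2,
\end{aligned}
\end{equation}
and $T^\pm_i=e_i$ for $i\ge3$. Since $\|\nu(b)-\nu(b')\|=|b-b'|/\sqrt2$, both matrices lie in $\cT(\gamma,\Delta)$. Also $p^\pm T^\pm=\nu(0)$ and $(p^++p^-)/2=(e_1+e_2)/2$.

Write $\chi(p,T)=\sum_{i,j}p_iT_{i,j}^2/(pT)_j-1$, where $j$ ranges over the support of $pT$. Direct calculation gives
\begin{equation}\label{eq:chi}
\chi(p^\pm,T^\pm)=2V(p^\pm,T^\pm)=(1-\alpha)\gamma^2+\alpha\beta^2=\gamma\beta\le\sqrt2\gamma\Delta.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
(i) Eq.~\eqref{eq:gaps} shows that $L(h)\ge0$. Cell $i$ of $\hs$ has noisy label law $T_i$, which gives the value of $G(\hs)$.

(ii) On cell $k$, the classifier $h^\uparrow$ predicts a label $j_k$ that maximizes $q^k_j$. Its error is $\sum_k\pi_k(1-p^k_{j_k})$. Apply Lemma~\ref{lem:cell} and Eq.~\eqref{eq:gaps}.

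(iii) Take $X=Y\sim p^\pm$, the matrix $T^\pm$ and a constant $h$. The law of $(h(X),\tY)$ is the same for both signs. The two errors of any rule therefore average to at least $1/2$. In both cases $L(h)=\gamma\beta/2\le\gamma\Delta/\sqrt2$.
\end{proof}

\subsection{Training and validation}
We give $(\mathbb R^K)^m$ its Euclidean inner product. Given a partition of $\{1,\dots,m\}$, replacing each vector by the average over its block is an orthogonal projection.

\begin{lemma}\label{lem:conc}
Let $Z_1,\dots,Z_m$ be independent random points of $\cP$, and let $\xi=(Z_t-\E Z_t)_{t\le m}$. Let $\Pi$ be the projection for a fixed partition with at most $K$ blocks, and fix $u\in(\mathbb R^K)^m$. Let $B_1,\dots,B_m\in[0,1]$ be i.i.d.\ with mean $b$. For $s>0$, each of the following holds with probability at least $1-e^{-s}$:
\[
\begin{aligned}
&\text{(a) }\|\Pi\xi\|^2\le5K+4s,&&\text{(b) }\langle u,\xi\rangle\le\|u\|^2/4+s,\\
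&\text{(c) }\textstyle\sum_tB_t\ge mb/2-s,&&\text{(d) }\textstyle\sum_tB_t\le2mb+s.
\end{aligned}
\]
\end{lemma}
\begin{proof}
In each case we bound an exponential moment and apply Markov's inequality.

(a) For a block of size $m_k$, let $U_k=\|\sum_{t\text{ in the block}}\xi_t\|/\sqrt{m_k}$. The $U_k$ are independent, $\|\Pi\xi\|^2=\sum_kU_k^2$, and $\E U_k^2\le1$. Changing one $Z_t$ changes $U_k$ by at most $\sqrt{2/m_k}$. McDiarmid's inequality gives $\Pr[U_k>1+x]\le e^{-x^2}$ for $x\ge0$. Thus $(U_k-1)_+^2$ is stochastically dominated by a standard exponential variable. Since $U_k^2\le2+2(U_k-1)_+^2$, we get $\E e^{U_k^2/4}\le2e^{1/2}\le e^{5/4}$. Hence $\E e^{\|\Pi\xi\|^2/4}\le e^{5K/4}$.

(b) The variable $\langle u_t,Z_t\rangle$ lies in an interval of length at most $\sqrt2\|u_t\|$. Hoeffding's lemma gives $\E e^{\langle u,\xi\rangle}\le e^{\|u\|^2/4}$.

(c), (d) By convexity, $\E e^{-B_t}\le1-(1-1/e)b\le e^{-b/2}$ and $\E e^{B_t}\le1+(e-1)b\le e^{2b}$.
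\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) Let $g_0\in\cH$ attain $L_0$, and let $s=\ln(12M/\delta)$. On the training sample, put $Z=(e_{\tY_t})_t$, $f=(T_{Y_t})_t$ and $\xi=Z-f$. Let $\Pi_h$ be the projection for the partition by the values $h(X_t)$. Define
\[
u_h=f-\Pi_hf,\qquad v_h=\big(T_{Y_t}-q^{h(X_t)}\big)_t,
\]
where the $q^k$ belong to the cells of $h$. The vector $f-v_h$ is constant on blocks. Hence $u_h=v_h-\Pi_hv_h$, and
\begin{equation}\label{eq:pyth}
\|v_h\|^2=\|u_h\|^2+\|\Pi_hv_h\|^2.
\end{equation}

We use the following events. For every $h\in\cH$,
\begin{align}
\|\Pi_h\xi\|^2&\le5K+4s,&-\langle u_h,\xi\rangle&\le\|u_h\|^2/4+s,\label{eq:ev1}\\
\|\Pi_hv_h\|^2&\le5K+4s,&\|v_h\|^2&\ge mL(h)/2-2s.\label{eq:ev2}
\end{align}
For $g_0$,
\begin{equation}\label{eq:ev3}
\langle u_{g_0},\xi\rangle\le\|u_{g_0}\|^2/4+s,\qquad\|v_{g_0}\|^2\le2mL_0+2s.
\end{equation}
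Each inequality fails with probability at most $e^{-s}$. For those involving $\xi$, condition on all features and use Lemma~\ref{lem:conc}(a,b). For $\Pi_hv_h$, fix $h$ and condition only on the values $h(X_t)$. The points $T_{Y_t}$ are then independent with means $q^{h(X_t)}$, so part (a) applies. For $\|v_h\|^2$, use parts (c,d) with $B_t=\|(v_h)_t\|^2/2$, whose mean is $L(h)/2$. The total failure probability is at most $(4M+2)e^{-s}\le\delta/2$.

Expanding the square gives
\[
mG_{\tilde S}(h)=\|\Pi_hZ\|^2=\|f\|^2+2\langle f,\xi\rangle-\|u_h\|^2-2\langle u_h,\xi\rangle+\|\Pi_h\xi\|^2.
\]
Since $G_{\tilde S}(\hat g)\ge G_{\tilde S}(g_0)$,
\[
\|u_{\hat g}\|^2+2\langle u_{\hat g},\xi\rangle\le\|u_{g_0}\|^2+2\langle u_{g_0},\xi\rangle+\|\Pi_{\hat g}\xi\|^2.
\]
By Eqs.~\eqref{eq:pyth}, \eqref{eq:ev1} and~\eqref{eq:ev3},
\[
\|u_{\hat g}\|^2\le3\|u_{g_0}\|^2+10K+16s\le6mL_0+10K+22s.
\]
By Eqs.~\eqref{eq:pyth} and~\eqref{eq:ev2},
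\[
mL(\hat g)/2\le\|u_{\hat g}\|^2+5K+6s\le6mL_0+15K+28s.
\]
This proves (i).

(ii) Condition on the training sample, and let $\pi_k,p^k,q^k$ refer to $\hat g$. Let $n_k$ be the number of validation samples in cell $k$, and $\hat q^k$ their empirical noisy label law. If $n_k=0$, set $\hat q^k=e_{\hat\sigma(k)}$. Put $s'=\ln(4/\delta)$.

Given the cells of the validation samples, Lemma~\ref{lem:conc}(a) shows that
\[
\sum_kn_k\|\hat q^k-q^k\|^2\le5K+4s'
\]
except with probability $\delta/4$. Lemma~\ref{lem:conc}(c) and a union bound over the at most $2^K$ unions of cells show that
\[
\sum_k(n\pi_k/2-n_k)_+\le K\ln2+s'
\]
except with probability $\delta/4$. Since $\|\hat q^k-q^k\|^2\le2$, these two bounds imply
\[
\sum_k\pi_k\|\hat q^k-q^k\|^2\le\frac2n\big(5K+4s'+2K\ln2+2s'\big)\le\frac{14(K+s')}n.
\]
Summing Lemma~\ref{lem:cell} over the cells gives
\[
\err(\hat h)\le\frac{4\sqrt2\,L(\hat g)}{\gamma\Delta}+\frac{112(K+s')}{\gamma^2n}.
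\]
Insert (i), and use $48\sqrt2<68$ and $224\sqrt2<320$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nat}]
We use two standard results. First, $\cH$ has at most $(mK^2)^d$ labelings of any $m$ points \citep[Lemma~29.4]{ssbd}. Second, suppose that a family of sets has at most $\Gamma$ traces on any $2m$ points. Then, with probability at least $1-\delta'$, every set of the family that misses $m$ i.i.d.\ points has mass $O(\ln(2\Gamma/\delta')/m)$ \citep{blumer}.

Apply the second result to the sets $\{h\ne\hs\}$, with $\Gamma=(2mK^2)^d$ and $\delta'=\delta/2$. One of the classifiers kept agrees with $\hs$ on all $m$ extra points. By Eq.~\eqref{eq:Lerr}, the kept space has $L_0=O((d\ln(mK)+\ln(1/\delta))/m)$. Its size is at most $(mK^2)^d$. Condition on the extra points and apply Theorem~\ref{thm:upper} with $\delta/2$.
\end{proof}

\subsection{Optimality}
We first build hypothesis spaces that hide the composition of a cell. Take finitely many pairs $(p^\ell,T^\ell)$ with a common product $p^\ell T^\ell=q$. Take disjoint index sets $\mathcal U_\ell$ of sizes $M_\ell$, with union $\mathcal U$. Let $\cX=\cY^{\mathcal U}$, and let $\cH$ consist of the coordinate maps $h_u(x)=x_u$. Under the feature law $P$, the coordinates are independent, and those in $\mathcal U_\ell$ have law $p^\ell$.

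We compare two laws for a test pair $(X_0,Y_0)$ and a sample $(X_t,\tY_t)_{t=1}^N$. Under both, $X_0,\dots,X_N$ are i.i.d.\ with law $P$.
\begin{itemize}
\item Under $\mathbb P_\ell$, the target is $h_u$ for a uniformly random $u\in\mathcal U_\ell$, and the noise matrix is $T^\ell$.
\item Under $\mathbb Q_\ell$, the labels $Y_0\sim p^\ell$ and $\tY_t\sim q$ are independent of each other and of the features.
\end{itemize}
Under $\mathbb Q_\ell$, the prediction of a learner at $X_0$ has a law $a\in\cP$ that does not depend on $\ell$. Its error probability is $1-\langle a,p^\ell\rangle$.

\begin{lemma}[Soft covering]\label{lem:soft}
(a) We have
\[
\TV(\mathbb P_\ell,\mathbb Q_\ell)\le\frac12\sqrt{\frac{|\operatorname{supp}p^\ell|\,(1+\chi(p^\ell,T^\ell))^N}{M_\ell}}.
\]
(b) If $\kappa>0$ is fixed and $M_\ell\ge e^{N(J(p^\ell,T^\ell)+2\kappa)}$, then $\TV(\mathbb P_\ell,\mathbb Q_\ell)\to0$ as $N\to\infty$.
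\end{lemma}
\begin{proof}
Write $(p,T)$ for $(p^\ell,T^\ell)$. The density of $\mathbb P_\ell$ with respect to $\mathbb Q_\ell$ is the average $\bar\Lambda$, over $u\in\mathcal U_\ell$, of
\[
\Lambda_u=\frac{\mathbf 1(X_{0,u}=Y_0)}{p_{Y_0}}\prod_{t=1}^N\frac{T_{X_{t,u},\tY_t}}{q_{\tY_t}}.
\]
All expectations below are under $\mathbb Q_\ell$, and $2\TV=\E|\bar\Lambda-1|$. Given the labels, the $\Lambda_u$ are i.i.d., and they have mean $1$ because $pT=q$. Also $\E\Lambda_u^2=|\operatorname{supp}p|(1+\chi(p,T))^N$. Part (a) follows from $\E(\bar\Lambda-1)^2\le\E\Lambda_u^2/M_\ell$.

For (b), let $B=e^{N(J(p,T)+\kappa)}$, and split each $\Lambda_u$ according to whether $\Lambda_u\le B$. Center both parts conditionally on the labels. The truncated part has second moment at most $B$, so
\[
\E|\bar\Lambda-1|\le\sqrt{B/M_\ell}+2\,\E[\Lambda_u\mathbf 1(\Lambda_u>B)].
\]
The first term tends to zero. The last expectation is the probability of $\Lambda_u>B$ when $h_u$ is the target. Under that law, $\ln\Lambda_u$ is a bounded term plus a sum of $N$ bounded i.i.d.\ terms of mean $J(p,T)$. The law of large numbers finishes the proof.
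\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\textit{Upper bound in (i).} The case $N=1$ is trivial. If $K\le\ln M$, split the sample as evenly as possible, apply Theorem~\ref{thm:upper} with $L_0=0$, and integrate the tail bound.

If $K>\ln M$, maximize training accuracy. We recall the classical analysis. Let $W=\mathbf 1(h(X)=\tY)-\mathbf 1(\hs(X)=\tY)$. Where $h(X)\ne\hs(X)$, this variable lies in $[-1,1]$ and has conditional mean at most $-\gamma$. Elsewhere it is zero. By Hoeffding's lemma,
\[
\E e^{\gamma W}\le1-\err(h)(1-e^{-\gamma^2/2})\le e^{-\gamma^2\err(h)/3}.
\]
So the maximizer has error above $x$ with probability at most $Me^{-N\gamma^2x/3}$. Its expected error is at most $3(1+\ln M)/(\gamma^2N)$, as required.

\textit{Lower bound in (i), second term.} Let
\[
d=\min\{\lfloor(K-1)/2\rfloor,\lfloor\log_2M\rfloor\}\ge\tfrac14\min\{K,\ln M\},\qquad\mu=\min\{1,d/(8\gamma^2N)\}.
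\]
Give mass $\mu/d$ to each of $x_1,\dots,x_d$, and the remaining mass to $x_0$. For $\tau\in\{0,1\}^d$, put $h_\tau(x_k)=2k-\tau_k$ and $h_\tau(x_0)=K$. In the matrix $T^\tau$, for $1\le k\le d$, row $h_\tau(x_k)$ has mass $(1+\gamma)/2$ on its own label and $(1-\gamma)/2$ on the other label of $\{2k-1,2k\}$. Every other row $i$ is $e_i$. The two rows of a pair are at distance $(1+\gamma)/\sqrt2$, and any other two rows are at distance at least $1$. Hence $T^\tau\in\cT(\gamma,\Delta)$.

Flipping $\tau_k$ changes the noisy label law only at $x_k$. As $\gamma\le1/2$, the divergence between the two sample laws is
\begin{equation}\label{eq:twopoint}
\frac{N\mu}d\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{4N\mu\gamma^2}d\le\frac12.
\end{equation}
By Pinsker's inequality, their total variation distance is at most $1/2$. The two error probabilities at $x_k$ thus average to at least $1/4$. Averaging over $\tau$ and summing over $k$ gives $R_N\ge\mu/4$.

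\textit{Lower bound in (i), first term.} If $M<400$, then $\ln M/(\gamma\Delta)\le6/\gamma^2$, and the previous bound suffices. Let $M\ge400$. Use the coordinate construction with the mirror pair of Eq.~\eqref{eq:mirror} and $M_\pm=\lfloor M/2\rfloor\ge8\sqrt M$. Now put
\[
\mu=\min\{1,\ln M/(2\gamma\beta N)\}.
\]
Draw $X$ from $P$ with probability $\mu$, and set $X=(3,\dots,3)$ otherwise. At this extra point, both the clean and the noisy label equal $3$, for every target and both matrices.

Condition on the test point being drawn from $P$, and on the set of training indices drawn from $P$. That set has size $N'\sim\mathrm{Bin}(N,\mu)$, and the other samples are constants. We are therefore in the setting of Lemma~\ref{lem:soft} with $N'$ samples. The errors under $\mathbb Q_+$ and $\mathbb Q_-$ average to at least $1/2$. By Lemma~\ref{lem:soft}(a), Eq.~\eqref{eq:chi} and Jensen's inequality,
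\[
\E_{N'}\TV(\mathbb P_\pm,\mathbb Q_\pm)\le\frac12\sqrt{\frac{2(1+\mu\gamma\beta)^N}{M_\pm}}\le\frac12\sqrt{\frac{2\sqrt M}{8\sqrt M}}=\frac14.
\]
So the error, averaged over the sign and the target, is at least $\mu/4$. Since $\beta\le\sqrt2\Delta$, this gives the first term. The larger of the two lower bounds is at least a constant times the right side of Eq.~\eqref{eq:minimax}.

(ii) Let $d=\lfloor\log_2M\rfloor$ and $\mu=\min\{1/2,d/(8\gamma^2N)\}$. Give mass $\mu/d$ to each of $x_1,\dots,x_d$, and mass $1-\mu$ to $x_0$. Let $\cH$ contain all $\{1,2\}$-valued classifiers with $h(x_0)=2$, and let $\hs(x_k)=1$ for $k\ge1$.

At each $x_k$, the maximizer takes a majority vote with fair ties. By symmetry, its error probability would be the same if the clean label there were $2$ and the noisy label law were $\nu(-\gamma)$. The two-point bound of Eq.~\eqref{eq:twopoint} shows that this probability is at least $1/4$. The expected error is thus at least $\mu/4$. A relabeling that fixes the label $2$ keeps all these mistakes. Any other relabeling errs at $x_0$, whose mass is at least $\mu$.
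\end{proof}

\paragraph{The known-matrix bound.}
For $i\ne l$, the standard comparison of Hellinger and total variation distances gives
\[
1-\sum_j\sqrt{T_{i,j}T_{l,j}}\ge\|T_i-T_l\|_1^2/8\ge\Delta^2/4.
\]
Apply Markov's inequality to the square root of the likelihood ratio. The likelihood of $h$ is at least that of $\hs$ with probability at most $e^{-N\Delta^2\err(h)/4}$. A union bound and integration give expected error at most $4(1+\ln M)/(\Delta^2N)$.

\subsection{General families}
\begin{proof}[Proof of Theorem~\ref{thm:exact}(i) and Eq.~\eqref{eq:rhobounds}]
Suppose that $T_i=T'_j=q$ with $T,T'\in\cT$ and $i\ne j$. For any finite $r$, Eq.~\eqref{eq:rho} at $(e_i,T)$ and $(e_j,T')$ forces both $a(q)=e_i$ and $a(q)=e_j$. So $\rho=\infty$. The constant targets $i$ under $T$ and $j$ under $T'$ generate the same noisy data, so every learner has expected error at least $1/2$ on one of them.

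Suppose that $\cT$ is separated. By compactness, $\|T_i-T'_j\|\ge g$ for some $g>0$, all $T,T'\in\cT$ and all $i\ne j$. Given $q$, choose a row $T'_j$ nearest to $q$ among all rows of all matrices of $\cT$, and set $a(q)=e_j$. Every row $T_i$ with $i\ne j$ is at distance at least $g/2$ from $q$. If $pT=q$, Eq.~\eqref{eq:pinsker} gives $J(p,T)\ge(1-p_j)g^2/4$. Hence $\rho\le4/g^2$.

For each $q$, the values $a(q)$ allowed by Eq.~\eqref{eq:rho} form nonempty compact sets that shrink as $r\downarrow\rho$. Their intersection is nonempty, so some decoder works with $r=\rho$. Summing Eq.~\eqref{eq:rho} over cells and using Eq.~\eqref{eq:gaps} gives the stated inequality. For a constant $h$ and $X=Y\sim p$, that inequality is Eq.~\eqref{eq:rho} itself, so the constant cannot be lowered.

The upper bound in Eq.~\eqref{eq:rhobounds} follows from Lemma~\ref{lem:cell} and $V\le J$. For the lower bound, average Eq.~\eqref{eq:rho} over the mirror pair, and use $J\le\chi$ and Eq.~\eqref{eq:chi}. This gives $1/2\le\rho\sqrt2\gamma\Delta$.
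\end{proof}

For part (ii), the decoder must tolerate small errors in both the noisy label law and the matrix. We measure the distance between noise matrices by $\max_i\|T_i-T'_i\|$.

\begin{lemma}\label{lem:stable}
Let $r>\rho$. There are $\eta>0$ and a decoder $\bar a$ such that, for all $p,q\in\cP$ and every noise matrix $T$ within distance $\eta$ of $\cT$,
\[
1-\langle\bar a(q),p\rangle\le rJ(p,T)+\eta^{-2}\KL(pT\,\|\,q).
\]
\end{lemma}
\begin{proof}
Let $a$ satisfy Eq.~\eqref{eq:rho} with constant $\rho$. Take $T\in\cT$, $i\ne j$ and $p=(e_i+e_j)/2$. Then $1/2\le\rho J(p,T)$, and $J(p,T)\le\sum_lp_l\KL(T_l\|T_i)=\KL(T_j\|T_i)/2$. Hence $\rho>0$ and
\begin{equation}\label{eq:rowkl}
\KL(T_j\,\|\,T_i)\ge1/\rho>1/r.
\end{equation}

Fix $q_0\in\cP$. We claim that there is $\eta(q_0)>0$ such that $1-\langle a(q_0),p\rangle\le rJ(p,T)$ whenever $T$ is within $\eta(q_0)$ of $\cT$ and $\|pT-q_0\|\le2\eta(q_0)$.

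If not, compactness gives violating pairs $(p^{(k)},T^{(k)})\to(p,T)$ with $T\in\cT$ and $pT=q_0$. Since $J$ is continuous,
\[
rJ(p,T)\le1-\langle a(q_0),p\rangle\le\rho J(p,T).
\]
So $J(p,T)=0$ and $\langle a(q_0),p\rangle=1$. This forces $a(q_0)=p=e_i$ for some $i$, and $q_0=T_i$. By Eq.~\eqref{eq:rowkl} and the lower semicontinuity of $\KL$, for large $k$ we have $\KL(T^{(k)}_j\|p^{(k)}T^{(k)})\ge1/r$ for every $j\ne i$. Then
\[
rJ(p^{(k)},T^{(k)})\ge1-p^{(k)}_i=1-\langle a(q_0),p^{(k)}\rangle,
\]
which contradicts the violation and proves the claim.

Cover $\cP$ by finitely many open balls with centers $q_0$ and radii $\eta(q_0)$, and let $\eta$ be the least radius. Set $\bar a(q)=a(q_0)$ for a ball containing $q$. If $\|pT-q\|\le\eta$, the claim applies. Otherwise $\eta^{-2}\KL(pT\|q)\ge1$ by Eq.~\eqref{eq:pinsker}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii)]
Replacing $x$ by $(h(x))_{h\in\cH}$, we may assume that $\cX$ is finite. Take $\eta$ and $\bar a$ from Lemma~\ref{lem:stable}. Fix a finite $\eta$-net $\mathcal N\subseteq\cT$, and put $C=\eta^{-2}\ln|\mathcal N|$.

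First let $\theta=(P_X,\hs,T)$ be drawn from a finitely supported prior known to the learner. Let $\hat T$ be the net point nearest to $T$, with a fixed rule for ties. Draw $N+1$ samples, and write $F_t=(X_1,\tY_1,\dots,X_{t-1},\tY_{t-1},X_t)$. Let $q_t$ be the law of $\tY_t$ given $F_t$. At time $t$, predict a label drawn from $\bar a(q_t)$.

For the analysis, condition also on $\hat T$. Let $p_t$ be the law of $Y_t$ given $(F_t,\hat T)$. Let $\bar T^{(t)}$ have rows
\[
\bar T^{(t)}_i=\E[T_i\mid F_t,\hat T,Y_t=i],
\]
using $\hat T_i$ when the conditioning event has probability zero. By convexity, $\bar T^{(t)}$ is within $\eta$ of $\hat T$. Given $(F_t,\hat T)$, it is the transition matrix from $Y_t$ to $\tY_t$. Consequently,
\[
\E J(p_t,\bar T^{(t)})=I(Y_t;\tY_t\mid F_t,\hat T),\qquad\E\KL(p_t\bar T^{(t)}\,\|\,q_t)=I(\hat T;\tY_t\mid F_t).
\]
Since $Y_t$ is a function of $(\hs,F_t)$, Lemma~\ref{lem:stable} bounds the error probability at time $t$ by
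\[
r\,I(\hs;\tY_t\mid F_t,\hat T)+\eta^{-2}I(\hat T;\tY_t\mid F_t).
\]
Sum over $t\le N+1$ and use the chain rule, dropping the nonnegative terms contributed by the features. The total is at most
\[
r\Ent(\hs)+\eta^{-2}\Ent(\hat T)\le r\,\E\ln(1/w(\hs))+C.
\]
Some time $t$ has error at most this total divided by $N+1$. The prediction at that time is a learner that uses $t-1\le N$ samples. So the desired inequality holds on average, for every finitely supported prior.

Randomized learners are maps $(\cX\times\cY)^N\times\cX\to\cP$. They form a compact polytope, on which the expected error for each $\theta$ is affine. By the minimax theorem, for every finite set of values of $\theta$, one learner satisfies the desired inequality at all of them. Each inequality defines a closed set of learners. By compactness, one learner satisfies it for every $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(iii)]
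Since $r<\rho$, there is a $q$ for which no value of $a(q)$ satisfies Eq.~\eqref{eq:rho}. The relatively open sets $\{a\in\cP:1-\langle a,p\rangle>rJ(p,T)\}$, over pairs with $T\in\cT$ and $pT=q$, thus cover $\cP$. Take a finite subcover, given by $(p^\ell,T^\ell)$ for $\ell=1,\dots,S$, and write $J_\ell=J(p^\ell,T^\ell)$. Then
\[
3c:=\min_{a\in\cP}\max_{\ell\le S}\big(1-\langle a,p^\ell\rangle-rJ_\ell\big)>0.
\]
Choose $\kappa>0$ with $2r\kappa\le c$. Use the coordinate construction with $M_\ell=\lceil e^{N(J_\ell+2\kappa)}\rceil$, and put $w(h_u)=1/(SM_\ell)$ for $u\in\mathcal U_\ell$. For such $u$,
\[
\frac{r\ln(1/w(h_u))}N\le rJ_\ell+c+o(1).
\]
Fix a learner. The law of its prediction under $\mathbb Q_\ell$ does not depend on $\ell$, so for some $\ell$ its error under $\mathbb Q_\ell$ is at least $rJ_\ell+3c$. By Lemma~\ref{lem:soft}(b), its error under $\mathbb P_\ell$ is at least $rJ_\ell+3c-o(1)$, where the $o(1)$ does not depend on the learner. This error is an average over the targets $h_u$ with $u\in\mathcal U_\ell$. For large $N$, one of these targets, together with $T^\ell$, satisfies the claim.
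\end{proof}

\end{document}
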